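# The Cost of Rare-Event Simulation for Default Counts on Contagion Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article determines the worst-case cost of estimating the distribution of the default count in a network of $n$ names with effective degree $d$. Intensities may depend nonlinearly, and with arbitrary memory, on past defaults. We require smooth responses and bounded total exposure and influence per name. We construct an unbiased importance sampling estimator whose relative second moment is at most $\exp(O((n/d)\log 2d))$ at every threshold. One trial takes polynomially many arithmetic operations and one-dimensional integrals. At any fixed contagion strength, the total cost is therefore polynomial on dense networks, and the estimator is asymptotically optimal for exponentially rare counts whenever $d\to\infty$. Under the randomized Gap Exponential Time Hypothesis, no algorithm improves the order of the exponent on this class, logarithm included. A common random factor is covered only conditionally on its path.

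## 1. Introduction

When firms are exposed to one another, each default changes the outlook for the survivors. A large cluster of defaults can then form in many ways, depending on which names fail first and when. An efficient estimator of its probability must cover all the important ways without being told what they are.

Kim and Shkolnik [KS21] address this problem with *conditional importance sampling* (cIS). They draw all event times in advance, as uniform order statistics, and weight them by the point process likelihood. The scheme needs no moment generating function and performs well on a network of 100 names. Their large-system guarantees, however, assume an almost sure cap on the intensities, and the relative variance can grow exponentially even without contagion (Example 1). This leaves open which heterogeneous networks admit an efficient estimator at all, and at what cost.

We answer this question for smooth contagion with bounded total exposure and influence. Let $d$ be the effective degree of the network, which on a regular graph with equal weights is the ordinary degree. The worst-case cost is governed by

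$$\Lambda=\frac nd\,\log (2d).$$

We give an unbiased estimator with relative second moment $e^{O(\Lambda)}$ and polynomial cost per trial, counting one-dimensional integrals as elementary. No Markov property, exchangeability, convexity or weak-contagion condition is needed. Conversely, under the randomized Gap Exponential Time Hypothesis (Gap-ETH), every algorithm needs time $e^{\Omega(\Lambda)}$ on some self-exciting systems in the class. Two worst-case thresholds follow under that hypothesis. Polynomial time is possible when $n/d$ stays bounded, and not when it grows. Asymptotic optimality at polynomial cost per trial is possible when $d$ diverges, and not when it stays bounded.

Like cIS, our sampler does not simulate forward in time. It reveals the default times of the names in random batches of doubling size, and treats each batch as a survey of the scenario being built. The key is a path that leads from an *arbitrary* scenario to a law of independent default times under which that scenario is likely enough. The sampler tracks this path with one Picard iteration per batch. Each of the $O(\log 2d)$ batches loses $O(n/d)$ in log-likelihood.

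Earlier efficiency proofs use more structure. They treat conditionally independent defaults [GL05], Markov chains under further conditions [GS10, DHN16], linear Hawkes processes [FS25], or exchangeable diffusions with a suitable subsolution of a Hamilton–Jacobi equation [BH22]. A Markov chain method for conditioned network dynamics is studied numerically in [SMB26].

The closest complexity results concern spin systems. There $d\to\infty$ is the mean-field condition of [BM17]. Additive approximations of the log partition function, and related conditional lower bounds, appear in [JKR19]; see also [Eld20, Aug21]. For Ising models, [KLR22] obtain relative approximations at a cost that is $n^{O(n/d)}$ in our notation. Their method diagonalizes a quadratic energy, whereas our likelihood is a nonquadratic function of continuous default times under a count constraint.

Several ingredients are borrowed. Extrapolation from a random set of coordinates comes from dense optimization [AKK99], and our path was suggested by the hybrid argument of [MS08]. We also use mixture weights [VG95], product-form estimators [KCJ22], and the packing of many Boolean variables into one [Tra08]. To our knowledge, the resulting sampler and the matching bounds are new. They are complexity results: the constants are large, and we make no claim about practical speed.

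Section 2 formulates the problem and Section 3 constructs the estimator. Section 4 gives its asymptotic properties and the lower bound. Section 5 treats two examples, and Section 6 concludes. Proofs and operation counts are in the appendices.

## 2. Problem Formulation

**2.1. Preliminaries.** Fix a horizon $T>0$. Name $i\in\{1,\dots,n\}$ defaults at time $T_i$. Put $N^i_t=1_{\{T_i\le t\}}$ and $\overline N=\sum_iN^i$. Default times are distinct, and in the filtration that they generate $N^i$ has P-intensity

$$(1-N^i_{t-})\;\lambda_i\Big(t,\ \sum_j h_{ij}(t,T_j)\Big),\qquad \lambda_i(t,u)=a_i(t)\,e^{\psi_i(t,u)} .$$

All coefficients are deterministic and measurable. The baseline $a_i\ge0$ has a finite, positive integral over $[0,T]$, and $\psi_i(t,0)=0$. The kernel $h_{ij}(t,s)$ vanishes for $s\ge t$. The exposure $u$ ranges over $\mathbb R$, or over $[0,\infty)$ if all kernels are nonnegative.

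**Assumption 2.1.**

*(a) We have $|h_{ij}|\le\delta_{ij}$, where the matrix $\delta$ has zero diagonal and all row and column sums at most one.*

*(b) Each $\psi_i(t,\cdot)$ is of class $C^3$, with $|\partial_u^r\psi_i|\le K$ and $T|\partial_u^r\lambda_i|\le K$ for $r=1,2,3$.*

Any other bound on the row and column sums can be absorbed into $K$, which thus measures the strength of contagion. Throughout, $C$ denotes a constant that depends only on $K$ and may change from line to line. Define

$$m=\max\Big(1,\sum_{i,j}\delta_{ij}^2\Big),\qquad d=\frac nm,\qquad \Lambda=m\log(2d).$$

Then $1\le d\le n$ and $\log(2n)\le\Lambda\le n$.

**2.2. Objective.** We wish to estimate $Y_k=\mathrm P(\overline N_T=k)$, and the tail sums of these probabilities, to a given relative precision. Since $Y_0$ is explicit, we take $1\le k\le n$. For an unbiased estimator $W$, the number of trials needed is controlled by the relative second moment $\mathrm E(W^2)/(\mathrm EW)^2$.

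**Example 1.** (Independent names) Let all names have constant intensity $\lambda$, and let $k=n$. The cIS estimator equals $(\lambda T)^n\exp(-\lambda\sum_iu_i)$ with independent uniform $u_i\in[0,T]$. Its relative second moment is $\big(\frac{\lambda T}2\coth\frac{\lambda T}2\big)^n$, which grows exponentially.

## 3. Importance Sampling Measure

Let $\mathcal X=[0,T]\cup\{\infty\}$, where $\infty$ stands for survival, and let $c(y)=1_{\{y\le T\}}$. A *scenario* is a point $x\in\mathcal X^n$, and $\tau$ denotes the scenario realized under P. A *profile* is a vector $z=(z_i)$ of finite nonnegative measures on $\mathcal X$. We identify a scenario with its profile of point masses, and a profile of probability measures with their product. Write $\langle g,z\rangle=\sum_i\int g_i\,dz_i$, so that $\langle c,x\rangle$ is the default count.

Let $\gamma_y$ be the equal mixture of the point mass at $y\wedge T$ and the uniform law on $[0,T]$. Set

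$$f_{iy}(t,u)=2\,1_{\{t=y\}}\psi_i(t,u)-2T\,1_{\{t<y\wedge T\}}\big(\lambda_i(t,u)-a_i(t)\big).$$

This function vanishes at $u=0$, and its first three $u$-derivatives are bounded by $2K$. Define

$$U_iz(t)=\sum_j\int h_{ij}(t,y)\,z_j(dy),\qquad F(z)=\sum_i\iint f_{iy}\big(t,U_iz(t)\big)\,\gamma_y(dt)\,z_i(dy).$$

Let $\mu^0$ be the law of independent default times with hazards $a_i$. By the point process likelihood formula [Jac75], $\tau$ has density $e^{F(x)}$ with respect to $\mu^0$. The derivative of $F$ at $z$ in direction $w$ is $\langle Gz,w\rangle$, where

$$G_jz(y)=\int f_{jy}\big(t,U_jz(t)\big)\gamma_y(dt)+\sum_i\iint f'_{iy'}\big(t,U_iz(t)\big)\,h_{ij}(t,y)\,\gamma_{y'}(dt)\,z_i(dy').$$

If every $z_i$ has mass at most one, then $|F(z)|\le2Kn$ and $|G_jz|\le B:=4K$.

Call a profile of probability measures $\mu$ *centered* if $\langle c,\mu\rangle=k$. With $D$ denoting relative entropy, put

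$$Z(\mu)=\int_{\{\langle c,x\rangle=k\}}e^{F(x)}\mu(dx),\qquad \Phi(\mu)=\sup_{\rho\text{ centered}}\big(F(\rho)-D(\rho\,\|\,\mu)\big).$$

For bounded $g=(g_i)$, let $\mu[g]$ be the profile of probability measures proportional to $e^{g_i}\mu_i$.

**The sampler.** Let $R=\lceil\log_2d\rceil$ and $q_r=2^{r-R}$. A *plan* $\pi=(\theta,r_1,\dots,r_n)$ has independent entries. The tilt $\theta$ is uniform on $[-2B-1,2B+1]$. The round $r_i\in\{0,\dots,R\}$ of name $i$ satisfies $\Pr(r_i=r\mid r_i\ge r)=q_r$.

Given a plan and a centered $\mu$, start from $g_0^\ell=0$ for $\ell=0,\dots,n-1$. In round $r=0,\dots,R$, do the following.

1. Put $\rho_r^\ell=\mu[g_r^\ell]$. For each name with $r_i=r$, draw $x_i$ independently from $\frac1n\sum_\ell\rho^\ell_{r,i}$.
2. Form the profile $\hat x_r$. Its $i$th entry is the point mass at $x_i$ with weight $1$ if $r_i<r$ and weight $1/q_r$ if $r_i=r$. It is zero if $r_i>r$.
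3. With $\operatorname{clip}$ denoting truncation to $[-B-1,B+1]$, set

$$g_{r+1}^\ell=\operatorname{clip}G\Big(\big(1-\tfrac\ell n\big)\hat x_r+\frac1n\sum_{l<\ell}\rho_r^l\Big)+\theta c. \tag{1}$$

The output $x$ has a density $Q_\pi(x)$ with respect to $\mu$, namely the product of the densities used in step 1. It can be evaluated at any $x$ by replaying the rounds. Since $|g_r^\ell|\le3B+2$, we have $|\log Q_\pi|\le Cn$.

**The estimator.** Let $p_i=\mu_i^0([0,T])$. For $k<n$, choose $\vartheta$ so that $\mu^*=\mu^0[\vartheta c]$ is centered, and put $\Gamma=e^{-\vartheta k}\prod_i(1-p_i+p_ie^\vartheta)$. For $k=n$, let $\mu_i^*$ be $\mu^0_i$ conditioned on default, and put $\Gamma=\prod_ip_i$. In both cases $d\mu^0/d\mu^*=\Gamma$ on $\{\langle c,x\rangle=k\}$, so $Y_k=\Gamma Z(\mu^*)$.

> **Algorithm 1** One trial for $Y_k$
>
> 1. For each name, draw $n$ independent candidate times from $\mu_i^0$ conditioned on default. Obtain $\tilde\mu_i$ from $\mu_i^*$ by spreading its mass on $[0,T]$ equally over these candidates.
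> 2. Draw $n^4$ independent plans.
> 3. Choose one of them uniformly, and run the sampler with $\mu=\tilde\mu$ to obtain $x$.
> 4. Compute the average $\overline Q(x)$ of $Q_\pi(x)$ over all the plans.
> 5. Return $x$ and $W_k=\Gamma\,1_{\{\langle c,x\rangle=k\}}\,e^{F(x)}/\overline Q(x)$.

**Theorem 3.1.** *Under Assumption 2.1, the following hold for every $1\le k\le n$.*

*(i) For bounded measurable $\varphi$, $\mathrm E(W_k\varphi(x))=\mathrm E^{\mathrm P}(\varphi(\tau)1_{\{\overline N_T=k\}})$. In particular, $W_k$ is unbiased for $Y_k$.*

*(ii) $\mathrm E(W_k^2)\le e^{C\Lambda}\,Y_k^2$.*

*(iii) One trial takes $n^{O(1)}$ of the operations listed in Appendix B, with an absolute exponent.*

Unlike cIS, a trial may miss the event. Part (ii) accounts for these misses. It rests on the next result, whose first part holds for *every* scenario with $k$ defaults, however unlikely. This is why the dominant scenarios never have to be located.

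**Proposition 3.2.** *Under Assumption 2.1, let $\mu$ be any centered profile.*

*(i) For every scenario $x$ with $k$ defaults, a random plan satisfies $\log Q_\pi(x)\ge F(x)-\Phi(\mu)-C\Lambda$ with probability at least $1/(Cn^2)$.*

*(ii) $|\log Z(\mu)-\Phi(\mu)|\le C\Lambda$.*

**Corollary 3.3.** *Under Assumption 2.1, $W=\sum_{j\ge k}W_j$ is unbiased for $\mathrm P(\overline N_T\ge k)$ and has relative second moment at most $e^{C\Lambda}$. Moreover, draw $\lceil e^{C\Lambda}\varepsilon^{-2}\rceil$ trials of Algorithm 1 and select one with probability proportional to $W_k$. The law of its scenario is within total variation distance $\varepsilon$ of the law of $\tau$ given $\overline N_T=k$.*

## 4. Asymptotic Properties

**4.1. Large system regime.** The next result requires no convergence of the networks or of their coefficients.

**Theorem 4.1.** *Consider systems of size $n\to\infty$ that satisfy Assumption 2.1 with the same $K$. Let $W$ be the estimator of $y_n=\mathrm P(\overline N_T\ge k_n)$ from Corollary 3.3.*

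*(i) If $n/d$ is bounded, then $n^{O(1)}\varepsilon^{-2}$ operations give relative error $\varepsilon\in(0,1)$ with probability at least $3/4$. The exponent depends only on $K$ and the bound on $n/d$.*

*(ii) If $d\to\infty$ and $y_n\le e^{-\alpha n}$ for some $\alpha>0$, then $W$ is asymptotically optimal: $\log\mathrm E(W^2)/\log y_n\to2$.*

The analysis also identifies the probability itself, up to the same error.

**Theorem 4.2.** *Under Assumption 2.1,*

$$\Big|\log Y_k-\sup_{\rho\text{ centered}}\big(F(\rho)-D(\rho\,\|\,\mu^0)\big)\Big|\le C\,\frac nd\log(2d).$$

For comparison, the general mean-field error bounds for Ising models in [JKR19] and [Aug21] are of order $nd^{-1/3}$ and $nd^{-1/2}$ in this scaling. Order $n/d$ is known under strong log-concavity [LMY22].

**4.2. Optimality of the exponent.** We use randomized Gap-ETH [Din16, MR17] in its bounded-occurrence form, which follows from the usual form by clause subsampling and the linear-size reduction of [PY91].

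> *There are $\varepsilon_0,\alpha_0>0$ and $\Delta_0\in\mathbb N$ with the following property. Consider 3-CNF formulas on $v$ variables, each occurring at most $\Delta_0$ times. No bounded-error randomized algorithm running in time $O(2^{\alpha_0v})$ distinguishes the satisfiable formulas from those in which every assignment violates at least $\varepsilon_0v$ clauses.*

**Theorem 4.3.** *Assume randomized Gap-ETH. There are constants $K_0$ and $C_1$ with the following property. Let $L(v)=o(v)$ be a positive integer function computable in polynomial time. To each formula above one can associate a system such that:*

*(i) Assumption 2.1 holds with $K=K_0$, the kernels are nonnegative, and each $\lambda_i$ is nondecreasing in $u$.*

*(ii) $\log(2d)\asymp L(v)$ and $n/d\asymp v/L(v)$ for large $v$.*

*(iii) No randomized algorithm approximates $\mathrm P(\overline N_T\ge n)$ on this family within a factor of two, with probability $2/3$, in time $n^{O(1)}e^{\Lambda/C_1}$.*

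**Remark 4.4.** The choice of $L$ covers the range of densities. If $v/L(v)$ grows slowly, so does $n/d$, and polynomial time is already excluded. If $L$ is any constant, then $d$ is bounded, $\Lambda\asymp n$, and the probabilities in the family are $e^{-\Theta(n)}$. An unbiased estimator with polynomial cost per trial that is asymptotically optimal uniformly over this family would give an $e^{o(n)}$-time approximation, contradicting (iii). The lower bound uses nonlinear responses and does not preclude faster methods for special models.

## 5. Examples

**5.1. Networked default clustering.** In [KS21, Section 5.1], name $i$ has intensity $\omega_i\eta^0+\eta^i$ until default. Here $\omega_i\eta^0\ge0$ is its loading on an exogenous common factor, and

$$d\eta^i_t=\kappa_i(\bar\eta_i-\eta^i_t)\,dt+\sigma_i\sqrt{\eta_t^i}\,dW^i_t+\sum_j\delta_{ij}\,dN^j_t,\qquad 0\le\delta_{ij}\le 1/n,$$

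with independent Brownian motions. The entries $\delta_{ii}$ play no role and may be set to zero.

Condition on $\eta^0$. The density of $\tau$ at $x$ is the expected likelihood with the jumps frozen at the times $x_j$, and it factorizes over names. Let $\beta_i'=1-\kappa_i\beta_i-\frac12\sigma_i^2\beta_i^2$ with $\beta_i(0)=0$, so that $0<\beta_i'\le1$. The affine transform gives the survival function of name $i$ as

$$\exp\Big(-\int_0^t\Big[a_i(s)+\sum_j\delta_{ij}\beta_i'(s-x_j)1_{\{x_j<s\}}\Big]ds\Big),\qquad a_i=\omega_i\eta^0+\eta_0^i\beta_i'+\kappa_i\bar\eta_i\beta_i.$$

The $i$th factor of the density is this function at $T$ if the name survives, and minus its derivative at $x_i$ otherwise. So $\tau$ follows our model with $\lambda_i(t,u)=a_i(t)+u$ and $m=1$.

If the $\eta_0^i$ are bounded below and the $\kappa_i,\sigma_i$ above, then $a_i$ has a positive lower bound that does not depend on $\eta^0$. Assumption 2.1 thus holds with one $K$ for all factor paths. Given the path, every conditional tail probability has relative second moment at most $(2n)^C$. If $\eta^0$ is first drawn from its own law, the second moment is at most $(2n)^C\,\mathrm E\big(\mathrm P(\overline N_T\ge k\mid\eta^0)^2\big)$. We do not reduce the variance due to the factor itself.

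**5.2. Threshold contagion on a graph.** Take any $d$-regular graph, with kernels bounded by $1/d$ on its edges and zero elsewhere. They may have either sign, delays and long memory. Let $\lambda_i(t,u)=\alpha_i+\beta_i/(1+e^{-\sigma(u-u_i)})$, where $\sigma$ is fixed, the $\alpha_i$ are bounded away from zero, and the $\beta_i\ge0$ are bounded. This response is a smoothed threshold, neither convex nor concave. Assumption 2.1 holds, so the relative second moment is $(2d)^{O(n/d)}$ for every graph and every $k$.

## 6. Conclusion

For smooth contagion with bounded total exposure and influence, default count probabilities can be estimated without bias at cost $\exp(O((n/d)\log2d))$. Under Gap-ETH, the order of this exponent is optimal in the worst case. Efficient sampling of a common factor, names of unbounded total influence, and constants small enough for practice are not addressed here.

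## A. Proofs

Write $\|\cdot\|$ for the total variation norm of a measure. Norms of profiles, squares of vectors and vector inequalities are taken entrywise. Put

$$A=\tfrac13\big(\delta+\delta^\top+\delta^\top\delta\big).$$

This matrix is symmetric and nonnegative, with row sums at most one. Since $\delta$ has operator norm at most one and zero diagonal, we have $\sum_{i,j}A_{ij}^2\le m$ and $\operatorname{tr}A\le m$. Hence

$$\operatorname{tr}A^p\le m\quad\text{for all }p\ge1. \tag{2}$$

For a random function $w$ on $\mathcal X$, define $\epsilon(w)=\sup_y|\mathrm Ew(y)|+\sup_y\mathrm Ew(y)^2$.

### A.1. Three estimates

**Lemma A.1.** *Let $z,z'$ be profiles with all masses at most one, and let $\Delta=\|z'-z\|$. Let $G'_j$ be the derivative of $G_j$ at $z$, and let $w$ be any signed profile. Uniformly in $y$,*

$$|G_jz'-G_jz|\le C(A\Delta)_j,\qquad |G_j'w|\le C(A\|w\|)_j,$$

$$|G_jz'-G_jz-G_j'(z'-z)|\le C(A\Delta^2)_j .$$

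*Proof.* We have $|U_iw|\le(\delta\|w\|)_i$. At any profile with masses at most one, the first derivative of $G_j$ in direction $w$ is therefore bounded by $6K(A\|w\|)_j$. The second derivative in direction $z'-z$ is bounded by

$$2K\Big[(\delta\Delta)_j^2+\sum_i\delta_{ij}\big(2\Delta_i(\delta\Delta)_i+(\delta\Delta)_i^2\big)\Big].$$

Use $(\delta\Delta)^2\le\delta(\Delta^2)$ and Taylor's formula along the segment from $z$ to $z'$. ∎

**Lemma A.2.** *Let $z_i=\alpha_ix_i+\zeta_i$ have mass at most one, where the scenario $x$, the profile $\zeta$ and the numbers $\alpha_i\in[0,1]$ are fixed. Let $\hat z_i=\alpha_iw_ix_i+\zeta_i$, where the $w_i\ge0$ are independent, with mean one and variance at most $1/q$. Then*

$$\epsilon\big(\operatorname{clip}G_j\hat z-G_jz\big)\le C\sigma_j/q,$$

*where $\sigma\ge0$ depends only on $\delta$ and $\sum_j\sigma_j\le3m$.*

*Proof.* Put $s_i=\sum_l\delta_{il}^2$, $s'_j=\sum_i\delta_{ij}^2$ and $\sigma=s+s'+\delta^\top s$. The variable $V_i(t)=U_i(\hat z-z)(t)$ has mean zero and variance at most $s_i/q$. It is independent of $\hat z_i$, because $\delta_{ii}=0$. Suppressing $t$, write $G_j\hat z(y)-G_jz(y)=e=e_1+e_2+e_3$, where

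$$e_1=\int\big[f_{jy}(U_jz+V_j)-f_{jy}(U_jz)\big]\,d\gamma_y,$$

$$e_2=\sum_i\alpha_i(w_i-1)\int f'_{ix_i}(U_iz)\,h_{ij}(\cdot,y)\,d\gamma_{x_i},$$

$$e_3=\sum_i\iint\big[f'_{iy'}(U_iz+V_i)-f'_{iy'}(U_iz)\big]h_{ij}(\cdot,y)\,d\gamma_{y'}\,\hat z_i(dy').$$

Taylor's formula gives $|\mathrm Ee_1|+\mathrm Ee_1^2\le Cs_j/q$. The term $e_2$ has mean zero and variance at most $Cs_j'/q$. Independence and Taylor's formula give $|\mathrm Ee_3|\le C(\delta^\top s)_j/q$.

For the second moment of $e_3$, let $M=\sum_i\delta_{ij}\|\hat z_i\|$. It has mean at most one and variance at most $s'_j/q$. On $\{M\le2\}$, the Cauchy–Schwarz inequality gives

$$e_3^2\le C\sum_i\delta_{ij}\iint V_i^2\,d\gamma_{y'}\,\hat z_i(dy'),$$

and the right side has mean at most $C(\delta^\top s)_j/q$. On $\{M>2\}$ we have $|e_3|\le4KM\le8K(M-\mathrm EM)$. Thus $|\mathrm Ee|+\mathrm Ee^2\le C\sigma_j/q$.

Finally, $|G_jz|\le B$. Clipping therefore does not increase $|e|$, and changes $e$ by at most $(|e|-1)_+\le e^2$. ∎

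**Lemma A.3.** *Let $g$ be a fixed function and $w$ a random one, with $|g|,|g+w|\le3B+2$. Put $\rho=\mu_i[g]$ and $\hat\rho=\mu_i[g+w]$. For every $y$,*

$$\mathrm E\|\hat\rho-\rho\|^2+\|\mathrm E\hat\rho-\rho\|+\Big|\mathrm E\log\frac{d\hat\rho}{d\rho}(y)\Big|\le C\epsilon(w).$$

*Proof.* The laws $\rho_t=\mu_i[g+tw]$, $0\le t\le1$, are at most $C\mu_i$. So $\operatorname{Var}_{\rho_t}w\le C\int w^2d\mu_i$, and this bound has mean at most $C\epsilon(w)$. The $t$-derivative of $\rho_t$ is $(w-\int w\,d\rho_t)\rho_t$, of norm at most $(\operatorname{Var}_{\rho_t}w)^{1/2}$. The second derivative has norm at most $2\operatorname{Var}_{\rho_t}w$. The log density has derivatives $w(y)-\int w\,d\rho_t$ and $-\operatorname{Var}_{\rho_t}w$. At $t=0$ both first derivatives are linear in $w$, so their means are bounded by $2\sup|\mathrm Ew|$. Apply Taylor's formula. ∎

### A.2. Proof of Proposition 3.2(i)

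Fix $x$ with $\langle c,x\rangle=k$.

*Step 1: a path from $x$ to a product law.* For $\theta\in\mathbb R$, define recursively

$$z_*^\ell=\big(1-\tfrac\ell n\big)x+\frac1n\sum_{l<\ell}\rho_*^l,\qquad g_*^\ell=Gz_*^\ell+\theta c,\qquad\rho_*^\ell=\mu[g_*^\ell].$$

The path starts at $x$ and ends at $\bar\rho=z_*^n=\frac1n\sum_{\ell<n}\rho_*^\ell$, which depends continuously on $\theta$. Recall that $|G|\le B$ along the path. For $\theta=2B$, every name is therefore at least as likely to default under $\rho_*^\ell$ as under $\mu$. For $\theta=-2B$ the reverse holds. So some $\theta_x\in[-2B,2B]$ makes $\bar\rho$ centered. We use this value from now on.

Each increment $(\rho_*^\ell-x)/n$ has entries of norm at most $2/n$. By Lemma A.1, replacing the corresponding increment of $F$ by its linearization costs at most $C/n$. Since $\langle c,x-\bar\rho\rangle=0$, summation gives

$$\frac1n\sum_\ell\langle g_*^\ell,x-\rho_*^\ell\rangle\ge F(x)-F(\bar\rho)-C.$$

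The definition of the tilt gives $\log\frac{d\rho_*^\ell}{d\mu}(x)=\langle g_*^\ell,x-\rho_*^\ell\rangle+D(\rho_*^\ell\|\mu)$. By convexity of relative entropy in each coordinate,

$$\frac1n\sum_\ell\log\frac{d\rho_*^\ell}{d\mu}(x)\ \ge\ F(x)-F(\bar\rho)+D(\bar\rho\|\mu)-C\ \ge\ F(x)-\Phi(\mu)-C. \tag{3}$$

*Step 2: the sampler tracks the path.* Fix $\theta$ with $|\theta-\theta_x|\le1/n$, and replay the sampler along $x$. Only the rounds $r_j$ are now random. Fix a name $i$ and a round $r$, and condition on $r_i=r$. For $s\le r$, let $\epsilon_s^\ell$ be the vector with entries $\epsilon(g^\ell_{s,j}-g^\ell_{*,j})$ under this conditional law. Clearly $\epsilon_0^\ell\le C\mathbf 1$.

Let $s<r$. Let $x^\circ$ be $x$ with its $i$th entry replaced by zero, and put

$$\tilde z=\big(1-\tfrac\ell n\big)x^\circ+\frac1n\sum_{l<\ell}\rho_s^l.$$

Condition further on the batches before round $s$. Then $\tilde z$ is fixed. The weights of the names $j\ne i$ in $\hat x_s$ are independent, with mean one and variance at most $1/q_s$, and name $i$ has weight zero. By Lemma A.2, the clipped term in (1) differs from $G\tilde z$ by an error with $\epsilon\le C\sigma/q_s$. The same bound holds after averaging over the earlier batches.

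Let $\mathbf e_i$ be the $i$th unit vector. Lemma A.3 gives

$$\mathrm E\|\tilde z-z_*^\ell\|^2+\|\mathrm E\tilde z-z_*^\ell\|\le C\Big(\mathbf e_i+\frac1n\sum_{l<\ell}\epsilon_s^l\Big).$$

By Lemma A.1 and $(A\Delta)^2\le A\Delta^2$, the vector $\epsilon(G\tilde z-Gz_*^\ell)$ is at most $CA$ times the left side. Adding the error $(\theta-\theta_x)c$, we obtain a constant $C_2=C_2(K)$ with

$$\epsilon_{s+1}^\ell\le C_2\Big(\frac\sigma{q_s}+\frac{\mathbf 1}n+A\mathbf e_i\Big)+C_2A\,\frac1n\sum_{l<\ell}\epsilon_s^l .$$

Applying $\frac1n\sum_{l<\ell}$ to a constant $p$ times produces the factor $\binom\ell pn^{-p}\le1/p!$. Since $1/q_{r-1-p}=2^{p+1}/q_r$, iteration yields

$$\epsilon_r^\ell\le C\frac{C_2^r}{r!}\mathbf 1+C_2\sum_{p<r}\frac{C_2^p}{p!}A^p\Big(\frac{2^{p+1}\sigma}{q_r}+\frac{\mathbf 1}n+A\mathbf e_i\Big).$$

Call the $i$th entry of the right side $E_{ir}$, and sum over $i$. We have $C_2^r/r!\le C2^{-r}$ and $n2^{-r}\le m/q_r$. Also $\sum_i(A^p\sigma)_i\le3m$, and $\sum_i(A^{p+1}\mathbf e_i)_i\le m$ by (2). Therefore

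$$\sum_iE_{ir}\le Cm/q_r. \tag{4}$$

*Step 3: conclusion.* Concavity of the logarithm gives

$$\log Q_\pi(x)\ge\frac1n\sum_\ell\sum_i\log\frac{d\rho^\ell_{r_i,i}}{d\mu_i}(x_i).$$

Apply Lemma A.3 to each term, conditionally on $r_i=r$. Since $\Pr(r_i=r)\le q_r$, (3) and (4) give

$$\mathrm E\big(\log Q_\pi(x)\mid\theta\big)\ge F(x)-\Phi(\mu)-C-C\sum_{r=0}^Rq_r\sum_iE_{ir}\ge F(x)-\Phi(\mu)-C\Lambda .$$

The variable $\log Q_\pi(x)$ lies in an interval of length $Cn$. Apply Markov's inequality to its distance from the upper endpoint. With conditional probability at least $1/(Cn+1)$, it is then no smaller than its conditional mean minus one. Finally, $|\theta-\theta_x|\le1/n$ has probability $1/((2B+1)n)$. ∎

### A.3. Proof of Proposition 3.2(ii)

By part (i), $\mathrm EQ_\pi(x)\ge e^{F(x)-\Phi(\mu)-C\Lambda}$ whenever $\langle c,x\rangle=k$. Integrating against $\mu$ gives $\log Z(\mu)\le\Phi(\mu)+C\Lambda$.

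For the reverse bound, fix a centered $\rho$ with $D(\rho\|\mu)<\infty$, and let $b_i=\rho_i([0,T])$. We first construct a law $\nu$ on scenarios with exactly $k$ defaults that has marginals $\rho_i$ and satisfies

$$D(\nu\|\rho)\le\log(n+1). \tag{5}$$

Names with $b_i\in\{0,1\}$ have a fixed default status. The other $b_i$ sum to an integer $k'$. By [CDL94], there are independent Bernoulli variables, with parameters $b_i'$, whose law conditional on having sum $k'$ has marginals $b_i$. Multiplying all their odds by one constant preserves this conditional law. The law of the sum is log-concave, so we may choose the constant to make $k'$ a mode. Its probability is then at least $1/(n+1)$.

Draw the default indicators from this conditional law. Given them, draw the times independently from the corresponding conditional laws of the $\rho_i$. The resulting $\nu$ has marginals $\rho_i$, and

$$D(\nu\|\rho)\le\log(n+1)-\sum_iD\big(\mathrm{Ber}(b_i)\,\|\,\mathrm{Ber}(b_i')\big),$$

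which proves (5). Jensen's inequality and the matching marginals now give

$$\log Z(\mu)\ge\mathrm E_\nu F-D(\nu\|\mu)=\mathrm E_\nu F-D(\rho\|\mu)-D(\nu\|\rho). \tag{6}$$

Let $x\sim\nu$, $\xi_i=c(x_i)-b_i$ and $S_{ij}=\mathrm E_\nu\xi_i\xi_j$. For $i\ne j$, the law of $(x_i,x_j)$ differs from $\rho_i\otimes\rho_j$ by $4|S_{ij}|$ in norm. Put $V_i=U_i(x-\rho)$, and expand each $f_{ix_i}(t,U_i\rho+V_i)$ to second order in $V_i$.

- The terms of order zero contribute $F(\rho)$ to $\mathrm E_\nu F$.
- The linear terms are a sum, over $i\ne j$, of functions of $(x_i,x_j)$. Each is bounded by $4K\delta_{ij}$ and has mean zero under $\rho_i\otimes\rho_j$. Their contribution is at most $C\sum_{i\ne j}\delta_{ij}|S_{ij}|$ in absolute value.
- Given $c(x_i)$, the time $x_i$ is independent of $V_i$. The $i$th remainder thus has mean absolute value at most $C\sup_t\mathrm E_\nu V_i(t)^2$. This is at most $C\sum_j\delta_{ij}^2+C\sum_{j\ne l}\delta_{ij}\delta_{il}|S_{jl}|$.

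Hence

$$\mathrm E_\nu F\ge F(\rho)-Cm-C\sum_{i\ne j}A_{ij}|S_{ij}|. \tag{7}$$

Let $M_{ij}=A_{ij}\operatorname{sgn}S_{ij}$ for $i\ne j$, and $M_{ii}=0$. The last sum in (7) equals $\mathrm E_\nu(\xi^\top M\xi)$. The matrix $M$ has operator norm at most one and squared Frobenius norm at most $m$.

Under $\rho$, the $\xi_i$ are independent, centered and bounded by one. The Hanson–Wright inequality [RV13, Theorem 1.1] gives $\rho(\xi^\top M\xi>t)\le2\exp(-\alpha\min(t^2/m,t))$ for an absolute $\alpha>0$. Integrating this tail over $t\ge m$ gives $\mathrm E_\rho e^{\alpha\xi^\top M\xi/2}\le e^{\alpha m/2}+2$. The entropy inequality and (5) then imply

$$\tfrac\alpha2\,\mathrm E_\nu(\xi^\top M\xi)\le\log(n+1)+\log(e^{\alpha m/2}+2)\le C\Lambda .$$

Combine this with (5)–(7) and take the supremum over $\rho$. ∎

### A.4. Proof of Theorem 3.1

(i) Given the candidates and the plans, $x$ has the positive density $\overline Q$ with respect to $\tilde\mu$. The conditional mean of $W_k\varphi(x)$ is therefore $\Gamma\int_{\{\langle c,x\rangle=k\}}\varphi\,e^Fd\tilde\mu$. The candidates are independent across names, so the mean of the product measure $\tilde\mu$ is $\mu^*$. This proves (i).

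(ii) Condition on the candidates. The profile $\tilde\mu$ is centered; write $\tilde Z=Z(\tilde\mu)$. Fix $x$ with $k$ defaults, and put $H(x)=e^{F(x)}/(\tilde Z\,\overline Q(x))$.

Proposition 3.2(ii) and $\Phi(\tilde\mu)\ge F(\tilde\mu)$ give $\tilde Z\ge e^{-Cn}$. Hence $H(x)\le e^{Cn}$ always. If one of the plans satisfies the inequality of Proposition 3.2(i), then $H(x)\le n^4e^{C\Lambda}$. All $n^4$ plans fail with probability at most $e^{-n^2/C}$. Averaging over the plans, and using $\Lambda\ge\log(2n)$, gives $\mathrm EH(x)\le e^{C\Lambda}$. It follows that

$$\mathrm E(W_k^2\mid\tilde\mu)=\Gamma^2\tilde Z\int_{\{\langle c,x\rangle=k\}}e^{F(x)}\,\mathrm EH(x)\,\tilde\mu(dx)\le e^{C\Lambda}\,\Gamma^2\tilde Z^2 .$$

It remains to show that $\mathrm E\tilde Z^2\le CZ(\mu^*)^2$. For a default set $I$ of size $k$, let $\tilde Z_I$ be the average of $e^F$ over all choices of one candidate per name in $I$. Then $\tilde Z$ is a combination of the $\tilde Z_I$ with deterministic nonnegative coefficients. By Minkowski's inequality it suffices to treat one $I$.

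Two independent choices pick the same candidate on a random set $J\subseteq I$, which contains each name independently with probability $1/n$. On $J$, replace the times in the second choice by fresh independent times. Since $|G|\le B$, this changes $F$ by at most $2B|J|$. The two resulting scenarios are independent of each other and of $J$. Hence

$$\mathrm E\tilde Z_I^2\le(\mathrm E\tilde Z_I)^2\,\mathrm Ee^{2B|J|}\le(\mathrm E\tilde Z_I)^2\exp(e^{2B}).$$

Part (iii) is verified in Appendix B. ∎

### A.5. Proofs of Corollary 3.3 and Theorems 4.1 and 4.2

The bound for $W$ follows from Minkowski's inequality. For the selection step, let $\overline W$ be the average of the weights, and select arbitrarily if all are zero. Given the trials, the probability of selecting a scenario in a set $\mathscr A$ differs from the average of $W_k1_{\mathscr A}(x)/Y_k$ by at most $|1-\overline W/Y_k|$. This bound has mean at most $\varepsilon$. By Theorem 3.1(i), that average has mean $\mathrm P(\tau\in\mathscr A\mid\overline N_T=k)$.

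Theorem 4.1(i) follows from Chebyshev's inequality, since $e^{C\Lambda}\le(2n)^{Cm}$. Part (ii) follows from $y_n^2\le\mathrm EW^2\le e^{C\Lambda}y_n^2$ and $\Lambda=o(n)$.

For Theorem 4.2, note that $D(\rho\|\mu^*)=D(\rho\|\mu^0)+\log\Gamma$ for centered $\rho$. Apply Proposition 3.2(ii) to $Y_k=\Gamma Z(\mu^*)$. ∎

### A.6. Proof of Theorem 4.3

We store $L=L(v)$ Boolean variables in the digits of the fraction of a block of names that defaults early. Assume $v\ge L$, and that no clause repeats a variable. Let $\beta$ be a large even integer, depending only on $\varepsilon_0$ and $\Delta_0$. Put

$$T=3,\qquad J=\lceil v/L\rceil,\qquad S=3\beta^L,\qquad b=108\,\Delta_0S^5 .$$

*Sources.* There are $J$ blocks of $b$ source names. Each has hazard $1/(4-t)$ on $[0,2]$ and zero afterwards, with no exposure. It defaults with probability $1/2$, at a time uniform on $[0,2]$. Let $\xi_j$ be the fraction of block $j$ that defaults by time $1$. Given that all sources default, the $b\xi_j$ are independent $\mathrm{Bin}(b,1/2)$ variables. With $I(s)=D(\mathrm{Ber}(s)\|\mathrm{Ber}(1/2))$, the standard binomial bounds are

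$$(b+1)^{-1}e^{-bI(s)}\le\Pr(\xi_j=s)\le e^{-bI(s)},\qquad s\in\{0,1/b,\dots,1\}. \tag{8}$$

*Readers.* Let $w\in\mathbb R^J$ satisfy $|w|_1\le1$. Let $\phi$ and its first three derivatives be bounded on $\mathbb R$ by an absolute constant $C_0$. We build a pair of names that can default only in $(2,3]$ and that influence no one. Given that all sources default, both will default with conditional probability proportional to $e^{\phi(w\cdot\xi)}$.

The kernel from a source in block $j$ to the first reader is

$$b^{-1}\big(w_j^+1_{\{s\le1\}}+w_j^-1_{\{1<s\le2\}}\big)1_{\{t>2\}}.$$

For the second reader, interchange $w_j^+$ and $w_j^-$. When all sources default, the two exposures on $(2,3]$ are $u_1=w\cdot\xi+|w^-|_1$ and $u_2=|w|_1-u_1$. Both lie in $[0,1]$.

Fix a nondecreasing piecewise polynomial $\chi:[0,\infty)\to[0,2]$ of class $C^3$ with $\chi(u)=u$ on $[0,1]$. Give the readers the intensities $-\log(1-p_1(u))$ and $-\log(1-p_2(u))$ on $(2,3]$, where

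$$p_2(u)=\exp\big(C_0\chi(u)-3C_0-1\big),\qquad p_1(u)=p_2(u)\exp\phi\big(\chi(u)-|w^-|_1\big).$$

Both functions are nondecreasing, stay away from $0$ and $1$, and have three bounded derivatives. So Assumption 2.1(b) holds with an absolute $K_0$. The product $p_1(u_1)p_2(u_2)$ is an explicit constant times $e^{\phi(w\cdot\xi)}$, as required.

*Cancelling the entropy.* Multiply $I$ by a fixed piecewise polynomial cutoff to obtain $\tilde I\in C^3(\mathbb R)$, compactly supported in $(0,1)$, with $0\le\tilde I\le I$ on $[0,1]$ and equality to $I$ on $[1/4,3/4]$. For each block $j$, add $b$ reader pairs with $w\cdot\xi=\xi_j/4$ and $\phi(u)=\tilde I(4u)$. Together they contribute the factor $e^{b\tilde I(\xi_j)}$.

*Encoding the formula.* Index the variables by distinct pairs $(j,\ell)$ with $j\le J$ and $1\le\ell\le L$. Put $s_{j\ell}=\cos(2\pi\beta^\ell\xi_j)$, where $+1$ represents true and $-1$ false. Let

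$$\Psi(\xi)=\sum_{\text{clauses}}\ \prod_{\text{literals}}\frac{1\mp s_{j\ell}}2,$$

with the minus sign for an unnegated literal. As a function of $s$, this is multilinear, and on $\{\pm1\}^v$ it counts the violated clauses.

Expanding the cosines writes each clause term as a sum of at most 27 terms $\alpha\cos(2\pi S\,w\cdot\xi)$, with $|\alpha|\le1$ and $|w|_1\le1$. For each such term, add $S^4$ reader pairs with $\phi(u)=-\alpha S^{-3}\cos(2\pi Su)$. This $\phi$ and its first three derivatives are bounded by $(2\pi)^3$. Together these pairs contribute $e^{-S\Psi(\xi)}$.

Readers are independent given the sources. So $\mathrm P(\overline N_T\ge n)$ is an explicitly computable constant times

$$Z^*=\mathrm E\exp\Big(b\sum_j\tilde I(\xi_j)-S\Psi(\xi)\Big),$$

where the expectation is over the binomial laws in (8).

*Network parameters.* Take $\delta=|w_j|/b$ on each link from block $j$ to a reader. Row sums are then at most one. The column sum of a source is at most $\frac12+54\Delta_0LS^4/b\le1$. The formula uses at most $54\Delta_0vS^4\le Jb/2$ readers, so $3Jb\le n\le4Jb$. The entropy readers contribute $J/8$ to $\sum\delta_{ij}^2$, and the others contribute at most $J/2$. Hence $J/8\le m\le J$ and $3b\le d\le32b$. This proves (i) and (ii). It also gives $n=e^{o(v)}$ and $\Lambda\le C_3v$, where $C_3$ depends only on $\beta$ and $\Delta_0$.

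*The gap.* Suppose that every assignment violates at least $\varepsilon_0v$ clauses. A multilinear function attains its minimum over a cube at a vertex, so $\Psi\ge\varepsilon_0v$ everywhere. By (8),

$$Z^*\le(b+1)^Je^{-S\varepsilon_0v}.$$

Suppose instead that the formula has a satisfying assignment. Put $t_{j\ell}=1/2$ for false variables and $t_{j\ell}=0$ otherwise, and consider

$$\xi_j=\tfrac12+\sum_{\ell=1}^Lt_{j\ell}\beta^{-\ell}.$$

This is a multiple of $1/b$ in $[1/2,3/4]$. Since $\beta$ is even, $\beta^\ell\xi_j$ is within $1/\beta$ of $t_{j\ell}$ modulo one. Every clause therefore contributes at most $\pi/\beta$ to $\Psi$. For large $\beta$ this gives $\Psi(\xi)\le\pi\Delta_0v/\beta\le\varepsilon_0v/2$. By (8),

$$Z^*\ge(b+1)^{-J}e^{-S\varepsilon_0v/2}.$$

For large $\beta$ we also have $b+1\le\beta^{6L}$. The logarithms of the two bounds then differ by at least $(\tfrac32\beta\varepsilon_0-24\log\beta)\,v\ge2v$. An approximation within a factor of two thus distinguishes the two cases.

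The system can be written down in time $n^{O(1)}$. An algorithm as in (iii) would therefore solve the gap problem in time $\exp(o(v)+C_3v/C_1)$. For $C_1>C_3/(\alpha_0\log2)$, this contradicts Gap-ETH. ∎

## B. Computational Details

The following count as single operations:

- real arithmetic, exponentials and logarithms;
- evaluation of $a_i$, $\psi_i$, $\partial_u\psi_i$ or $h_{ij}$;
- a uniform draw, or a draw from a baseline law conditioned on default;
- solving the monotone scalar equation for $\vartheta$.

An integral over a subinterval of $[0,T]$ of an explicit expression in the coefficients is charged the length of that expression. Evaluating the cIS weight already requires such integrals.

Every profile in Algorithm 1 has at most $n+1$ atoms per name. Tilts are thus finite sums, and one evaluation of $F$, or of $G$ at all atoms, takes polynomially many operations with no nested integrals. A trial uses $O(n^5\log 2n)$ such evaluations. This proves Theorem 3.1(iii). In the systems of Theorem 4.3, exposures are piecewise constant and all the integrals are elementary.
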